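\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\F}{{\cal F}}
\newcommand{\A}{{\cal A}}
\newcommand{\K}{{\cal K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\bf Proof:} }

\begin{document}

\title{An Exponential Separation between In-Face and Atomic\\ Frank-Wolfe Methods on Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Frank-Wolfe method can correct its iterate within the minimal face containing it (``in-face'') or within the convex hull of the vertices found so far (``atomic''). We prove that on polytopes the first choice can be exponentially better. For smooth convex objectives with quadratic growth, the in-face away-step method converges linearly at a rate governed by the least distance between disjoint faces. This distance can be exponentially larger than the pyramidal width. We construct a polytope in $\bbR^{n+1}$, defined by $2n+3$ inequalities, on which this rate is polynomial in $n$ for every well-conditioned objective. The same polytope has Euclidean projection problems on which the standard atomic methods, started at a specified vertex, need more than $2^{n-2}$ iterations to reach an accuracy of order $2^{-n}/n^2$. The in-face method needs $O(n^5)$. The lower bound covers away-step and pairwise Frank-Wolfe with exact line-search, fully corrective Frank-Wolfe, and Wolfe's minimum-norm-point algorithm with the usual linear optimization rule. Thus the $O(1/k)$ guarantee for the fully corrective method is tight up to logarithmic factors already in dimension $O(\log k)$. For Wolfe's algorithm we also obtain an exponential separation on a polytope with at most $4n$ vertices.
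\end{abstract}

\section{Introduction}

The Frank-Wolfe method is a standard tool for the problem
\begin{equation}\label{poi}
f^* \ := \ \min_{w\in S} \ f(w)\ ,
\end{equation}
where $S$ is a compact convex set on which linear optimization is easy and $f(\cdot)$ is convex. If the gradient is $L$-Lipschitz and $S$ has diameter $D$, then the optimality gap after $k$ iterations is $O(LD^2/k)$, see \cite{jaggi}. Faster variants revise the current iterate as well as adding a new extreme point to it. They do so by away steps \cite{wolfe70,gm} or by re-optimizing over a small subset of $S$ \cite{holloway,wolfe76}.

Freund, Grigas and Mazumder \cite{fgm} drew attention to a choice hidden in these variants. One may work in the minimal face of $S$ containing the iterate, or one may write the iterate as a convex combination of stored extreme points (``atoms'') and work with the weights. The basic Frank-Wolfe method is the same in both representations, but its corrections are not. The away-step method of Gu\'elat and Marcotte \cite{gm} becomes the atomic away-step method of \cite{lj,bs}, and optimization over the minimal face becomes the fully corrective method. In the matrix completion experiments of \cite{fgm} the in-face methods produced far lower ranks than the atomic away-step method, often in less time. The explanation offered there is that the faces of the atomic representation are too small.

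This raises a basic question: how much can the choice of representation cost? The existing guarantees suggest that on polytopes it costs little, since both families converge linearly and are analyzed with closely related geometric constants. We show that the cost can be exponential. This remains true when the atomic method keeps every vertex it has seen and optimizes exactly over their convex hull, while the in-face method performs only one line-search per iteration.

\medskip
\noindent {\bf Linear convergence and its constants.} Lacoste-Julien and Jaggi \cite{lj} proved linear convergence of the away-step, pairwise, fully corrective and minimum-norm-point methods in terms of the pyramidal width of a polytope. Pe\~na and Rodr\'iguez \cite{pr} showed that this width equals the facial distance
$$\Phi(S) := \min\left\{ \dist\big(F,\ \conv(\mathrm{vert}(S)\setminus F)\big) \ :\ F \mbox{ a nonempty proper face of } S\right\}\ .$$
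It can be exponentially small \cite{rs}, which by itself does not make any algorithm slow. In-face methods, also called decomposition-invariant, are analyzed in \cite{gmeshi,bz,rz,wpp,garber}. In particular, Garber \cite{garber} exhibits a loss of order $\sqrt n$ in the key inequalities used to analyze atomic methods, without claiming a lower bound for the methods themselves. The constant that we use is the \emph{face separation}
\begin{equation}\label{sep}
\sigma(S) := \min\left\{\dist(F,F') \ :\ F, F' \mbox{ disjoint nonempty faces of } S\right\}\ .
\end{equation}
Clearly $\sigma(S)\ge\Phi(S)$. The two behave very differently when a facet is slightly creased: $\Phi(S)$ can collapse while $\sigma(S)$ stays large.

\medskip
\noindent {\bf Earlier lower bounds.} The classical $\Omega(1/k)$ bounds \cite{jaggi,lan} apply to both families, but only for $k$ up to the order of the dimension. An $\Omega(1/k^2)$ bound for the fully corrective method on strongly convex sets appears in \cite{t4}. De Loera, Haddock and Rademacher \cite{dhr} proved that Wolfe's algorithm is exponential when the entering point is the improving point of least norm. Their theorem does not cover the rule that chooses the entering point by linear optimization, which is the rule that makes Wolfe's algorithm a Frank-Wolfe variant. On the dual side, Kelley's cutting-plane method has a classical exponential example \cite[Section 3.3.2]{nesterov}, which exploits the choice among non-unique minimizers of the model. Our runs of the fully corrective method and of Wolfe's algorithm involve no ties. Their counting mechanism is in the tradition of Klee and Minty \cite{km} and of lexicographic cutting planes \cite{cddr}.

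\subsection{Organization/Results}

In Section \ref{methods} we describe the methods and prove Theorem \ref{upper}, which gives linear convergence of the in-face methods on every polytope in terms of $\sigma(S)$, for smooth convex objectives with quadratic growth. Section \ref{roofs} develops tools for polytopes with an almost flat roof.

Section \ref{main} contains the main result, Theorem \ref{separation}. It exhibits a polytope with $2n+3$ inequalities and face separation at least $1/(3n)$ on which the fully corrective method and Wolfe's algorithm take exactly $2^{n-1}+n-1$ iterations to solve a projection problem. On a second projection problem over the same polytope, the atomic line-search methods are also exponentially slow. In Section \ref{few}, Theorem \ref{explicit} separates the in-face away-step method from Wolfe's algorithm on a polytope with at most $4n$ vertices.

\subsection{Notation}

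We write $[n]:=\{1,\ldots,n\}$. The unit vectors of $\bbR^n$ are $e_j$, the vector of ones is $e$, and $\one_J$ is the indicator vector of $J\subseteq[n]$. We put $y(J):=\sum_{j\in J}y_j$, and $|\cdot|$ is the standard Euclidean norm. The minimal face of $S$ containing $w$ is $\F_S(w)$; the point $w$ lies in its relative interior. Distances, $D$, $L$ and $\sigma(S)$ all refer to one norm $\|\cdot\|$. The function $f(\cdot)$ has quadratic growth with constant $\mu>0$ if $f(w)-f^*\ge\frac\mu2\dist(w,S^*)^2$ on $S$, where $S^*$ is the optimal set. This holds if $f(\cdot)$ is $\mu$-strongly convex.

\section{In-Face Methods, Atomic Methods, and Face Separation}\label{methods}

From now on $S$ is a polytope of positive dimension. Algorithm \ref{inface} is the method of \cite{gm}, called \textsc{FW-Away-Natural} in \cite{fgm}.

\begin{algorithm}[h]
\caption{In-Face Away-Step Method for problem \eqref{poi}}\label{inface}
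\begin{algorithmic}
\STATE Choose $w_0\in S$. For $k=0,1,\ldots$:
\STATE 1. Set $g\gets\nabla f(w_k)$.
\STATE 2. Find a minimizer $\tilde w$ of $g^Tw$ over $S$ and a maximizer $\hat w$ of $g^Tw$ over $\F_S(w_k)$.
\STATE 3. If $g^T(w_k-\tilde w)\ge g^T(\hat w-w_k)$, set $d\gets\tilde w-w_k$ and $\bar\alpha\gets1$ (regular step).\\
\ \ \ \ Otherwise set $d\gets w_k-\hat w$ and $\bar\alpha\gets\max\{\alpha: w_k+\alpha d\in \F_S(w_k)\}$ (away step).
\STATE 4. Let $w_{k+1}$ minimize $f(\cdot)$ over the segment $[w_k,w_k+\bar\alpha d]$.
\end{algorithmic}
\end{algorithm}

We also consider the \emph{in-face optimization method} of \cite{fgm}. Each of its iterations is a regular step with exact line-search, followed by minimization of $f(\cdot)$ over the minimal face of the resulting point.

\subsection{Atomic methods}\label{atomic}

An atomic method starts at a vertex $w_0$ with $\A=\{w_0\}$. It enlarges $\A$ only by vertices that minimize $\nabla f(w_k)^Tw$ over $S$. We consider three kinds.

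\medskip
\noindent{\bf The fully corrective method} \cite{holloway} adds such a vertex at every iteration and lets $w_{k+1}$ minimize $f(\cdot)$ over $\conv(\A)$.

\medskip
\noindent{\bf Wolfe's algorithm} \cite{wolfe76} applies to $f(w)=\frac12\|w-p\|^2$ with a Euclidean norm. One iteration (major cycle) adds such a vertex and then repeats the following minor cycle. Let $\bar w$ be the projection of $p$ onto the affine hull of $\A$. If $\bar w$ is in the relative interior of $\conv(\A)$, the iteration ends at $\bar w$. Otherwise the current point moves toward $\bar w$ as far as $\conv(\A)$ allows, and a vertex with zero weight is deleted from $\A$.

\medskip
\noindent{\bf Atomic line-search methods} begin with a regular step with exact line-search. Each later iteration may add a vertex, and then moves to a point $w_{k+1}\in\conv(\A)$ such that
\begin{equation}\label{ls}
\begin{array}{c}
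w_{k+1}-w_k \ \mbox{ is a multiple of } a-u \mbox{ for some } a\in\A,\ u\in\conv(\A)\ ,\\[3pt]
\nabla f(w_{k+1})^T(w_{k+1}-w_k)\le0\ .
\end{array}
\end{equation}
The second condition says that the step does not pass the minimizer along its line. This class contains the regular, atomic away-step, and pairwise methods of \cite{lj} with exact line-search, under any rule for mixing their steps.

\subsection{Computational guarantees for the in-face methods}

For $w\in S$ and a linear functional $g$, define the in-face gap
$$\Gamma(w,g):=\max_{v\in\F_S(w)}g^Tv\ -\ \min_{u\in S}g^Tu\ .$$
The next proof uses a longest chord in a given direction, as is done for atoms in \cite{pr}. The number $1/t$ in it is essentially the face distance of Wirth, Pe\~na and Pokutta \cite{wpp}. The point is that the ends of the chord lie in disjoint faces of $S$.

\begin{prop}\label{chord}
For all $w,w'\in S$ and all $g$ it holds that \ $g^T(w-w')\le \Gamma(w,g)\,\|w-w'\|/\sigma(S)$.
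\end{prop}

\pf Assume $w'\ne w$. Let $t$ be the largest number for which
$$t(w'-w)=u-v\quad\mbox{ for some } u\in S,\ v\in\F_S(w)\ .$$
It exists by compactness, and $t\ge1$. Suppose that $\F_S(u)$ and $\F_S(v)$ share a point $b$. For small $\lambda>0$ we then have $u+\lambda(u-b)\in S$ and $v+\lambda(v-b)\in\F_S(v)\subseteq\F_S(w)$. The difference of these points is $(1+\lambda)t(w'-w)$, contradicting the choice of $t$. So the two faces are disjoint, and $t\|w-w'\|\ge\sigma(S)$. Finally $g^T(w-w')=g^T(v-u)/t\le\Gamma(w,g)/t$. \qed

\begin{thm}\label{upper}
Let $S$ be a polytope of dimension $m\ge1$. Let $f(\cdot)$ be convex, with $L$-Lipschitz gradient and quadratic growth constant $\mu$ on $S$, and put
$$\kappa:=\min\left\{\frac12\ ,\ \frac{\mu\,\sigma(S)^2}{16LD^2}\right\}\ .$$
From any $w_0\in S$, the iterates of Algorithm \ref{inface} satisfy
$$f(w_k)-f^*\ \le\ (1-\kappa)^{\lfloor k/(m+1)\rfloor}\,\big(f(w_0)-f^*\big)\ .$$
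The in-face optimization method, started at a vertex, satisfies this bound with exponent $k$.
\end{thm}

\pf Fix an iteration with $h:=f(w_k)-f^*>0$, and let $g:=\nabla f(w_k)$ and $\Gamma:=\Gamma(w_k,g)$. Apply Proposition \ref{chord} with $w'$ a nearest optimal point. Convexity and quadratic growth give $h\le\Gamma\sqrt{2h/\mu}/\sigma(S)$, that is,
\begin{equation}\label{gap}
\Gamma^2\ \ge\ \mu\,\sigma(S)^2h/2\ .
\end{equation}
Let $G:=-g^Td$. By Step (3.), $G\ge\Gamma/2$ and $G\ge g^T(w_k-\tilde w)\ge h$. Since $\|d\|\le D$, the derivative of $\alpha\mapsto f(w_k+\alpha d)$ is at most $-G+\alpha LD^2$ on $[0,\bar\alpha]$.

If $G/(LD^2)\le\bar\alpha$, the objective decreases by at least $G^2/(2LD^2)$, which is at least $\kappa h$ by \eqref{gap}. Otherwise the derivative is negative on the whole interval and the line-search returns $\bar\alpha$. For a regular step the decrease is then at least $G-LD^2/2\ge h/2$. For an away step, $w_{k+1}$ lies on the relative boundary of $\F_S(w_k)$, so the dimension of the minimal face drops. This last case occurs at most $m$ times in succession. As the objective never increases, the first bound follows.

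Each iterate of the in-face optimization method minimizes $f(\cdot)$ over its own minimal face, so $g$ is constant on that face. Algorithm \ref{inface} would therefore take a regular step there, and we have shown that such a step decreases the objective by at least $\kappa h$. \qed

\section{Polytopes with an Almost Flat Roof}\label{roofs}

Our polytopes lie in $\bbR^n\times\bbR$ and have the form
\begin{equation}\label{house}
S=\{(x,z)\ :\ x\in Q,\ -1\le z\le R(x)\}\ ,
\end{equation}
where $Q$ is a full-dimensional polytope and the \emph{roof} $R(\cdot)\ge0$ is concave, piecewise linear and exponentially small. We will project onto $S$ a point at height $1$. An atomic method then sees only roof vertices, and it can gain height only by finding a better decomposition of $x$. An in-face method in the interior of $S$ can instead step away from the floor.

Fix $n\ge6$, and define
\begin{equation}\label{params}
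c_j:=2^{-j}\ \ (j\in[n])\ ,\qquad \eta:=\frac{2^{-n-8}}{n^2}\ ,\qquad \varepsilon_n:=\frac\eta8\ .
\end{equation}
Let $B$ be the $n\times n$ upper bidiagonal matrix with superdiagonal entries $-1$ and diagonal entries $\beta_j=3/2$ for $j<n$ and $\beta_n=1$. Then $Bc=c$, and $B$ has spectral norm at most $5/2$. For $i\ge j$ the $(j,i)$ entry of $B^{-1}$ is $(\beta_j\cdots\beta_i)^{-1}\le(2/3)^{i-j}$. Hence the row sums, column sums and spectral norm of $B^{-1}$ are at most $3$. The same holds for the inverse of each leading $k\times k$ block $B_k$. We use the norm
$$\|(x,z)\|^2:=|Bx|^2+z^2\ .$$
The map $(x,z)\mapsto(Bx,z)$ turns it into the standard Euclidean norm, and all the methods of Section \ref{methods} commute with this map. Thus minimizing $\frac12\|w-p\|^2$ is an ordinary projection problem, with $L=\mu=1$.

\subsection{Face separation does not depend on the height of the roof}

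The faces of $S$ on the graph of $R(\cdot)$ project to the \emph{cells} of a polyhedral subdivision of $Q$. We include cells of every dimension. Each face of $Q$ is a union of cells.

\begin{prop}\label{cells}
If disjoint cells are at Euclidean distance at least $\delta$, then $\sigma(S)\ge\min\{1,\delta/3\}$.
\end{prop}

\pf Classify the faces of $S$ by the sign of the last coordinate of an exposing functional. A face is either the graph of $R(\cdot)$ over a cell, or the set of all points of $S$ over a face of $Q$, or a face of the floor $Q\times\{-1\}$. A face of the first kind is at distance at least $1$ from a face of the third kind. In every other case, two faces meet whenever their projections meet. Disjoint faces then have disjoint projections, and these are unions of cells. Now use $\|(x,z)\|\ge|x|/3$. \qed

\subsection{Projections onto almost horizontal subspaces}

In the rest of this section $p:=(c,1)$ and $f(w):=\frac12\|w-p\|^2$. At $w=(x,z)$ the negative gradient is $(q,\rho)$, where
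$$q:=B^TB(c-x)\ ,\qquad\rho:=1-z\ .$$
We call $q^Tx'+\rho z'$ the \emph{score} of the point $(x',z')$. The linear optimization subproblem returns a vertex of largest score. When $\rho>0$ this is never a floor vertex.

For $y\in[-1,1]^n$ and $0\le k\le n$, define
\begin{align*}
W_k(y)&:=\{(x,z)\ :\ x_j=0\mbox{ for } j>k,\ \ z=\eta\,y^Tx\}\ ,\\
\K_k&:=\Big\{x\ :\ x_j=0\mbox{ for } j>k,\ \ x_j>\textstyle\sum_{i>j}x_i\mbox{ for } j\le k,\ \ e^Tx<1\Big\}\ .
\end{align*}
The set $\K_k$ is convex, and $c\in\K_n$. Let $\pi_k(y)$ be the projection of $p$ onto the subspace $W_k(y)$. At $\pi_k(y)$, every point of $W_k(y)$ has score zero.

\begin{prop}\label{proj}
At $\pi_k(y)=(x,z)$ we have $x\in\K_k$ and $0<\rho\le2$. Moreover:
\begin{itemize}
\item[(a)] $q_j=-\eta\rho y_j$ for $j\le k$;
\item[(b)] $|q_{k+1}-\beta_{k+1}c_{k+1}|\le6\eta$ if $k<n$;
\item[(c)] $q_j=(\beta_j-2)c_j\le-c_j/2$ for $j>k+1$.
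\end{itemize}
\end{prop}

\pf Statement (a) is the optimality condition on $W_k(y)$. Since $0\in W_k(y)$, we have $|\rho|\le\|p\|\le2$. Let $r:=B(c-x)=c-Bx$ and $r_0:=0$, so that $q_j=\beta_jr_j-r_{j-1}$. For $j>k$ we have $r_j=c_j$. By (a), the first $k$ entries of $r$ form the vector $-\eta\rho B_k^{-T}(y_1,\ldots,y_k)^T$, so each is at most $6\eta$ in absolute value. This gives (b) and (c).

For $k\ge1$ it also shows that $|x_j-\bar x_j|\le18\eta$ for $j\le k$, where $\bar x:=B_k^{-1}(c_1,\ldots,c_k)^T$. If $k=n$ then $\bar x=c$. If $k<n$, substitution shows that $\bar x_j=c_j-(2/3)^{k+1-j}c_{k+1}$. Using $c_j-\sum_{j<i\le k}c_i=c_k$, we obtain in both cases
$$\bar x_j-\sum_{j<i\le k}\bar x_i\ \ge\ 2^{-n}\quad(j\le k)\ ,\qquad \sum_{j\le k}\bar x_j\ \le\ 1-2^{-n}\ .$$
Since $18n\eta<2^{-n}$, it follows that $x\in\K_k$. This is trivial for $k=0$. Hence $|z|\le\eta$ and $\rho>0$. \qed

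\begin{prop}\label{value}
If $y\in[-1,1]^n$ and $(e-y)^Tc\ge1/4$, then $f(\pi_n(y))-f(\pi_n(e))\ge\varepsilon_n$.
\end{prop}

\pf The formula for the distance to a hyperplane gives
$$f(\pi_n(y))=\frac{(1-\eta\,y^Tc)^2}{2\,(1+\eta^2|B^{-T}y|^2)}\ ,\qquad\mbox{where }\ |B^{-T}y|^2\le9n\ .$$
So the difference is at least
$$\tfrac12(1-\eta y^Tc)^2-\tfrac12(1-\eta e^Tc)^2-9n\eta^2\ \ge\ \tfrac\eta4(1-\eta)-9n\eta^2\ \ge\ \tfrac\eta8\ .$$
This proves the claim. \qed

\subsection{Frames and pivots}

A \emph{$k$-frame for $y$} is a set consisting of the origin and $k$ linearly independent points of $W_k(y)$, with the following property: every $(x,z)\in W_k(y)$ with $x\in\K_k$ lies in the relative interior of its convex hull. By Proposition \ref{proj}, this relative interior contains $\pi_k(y)$. The next proposition shows that on $n$-frames Wolfe's algorithm performs a simplex pivot.

\begin{prop}\label{pivot}
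Let $C$ and $C'$ be $n$-frames for $y$ and $y'$ with $C'\setminus C=\{a\}$ and $a\notin W_n(y)$. Suppose that $(y'-y)^Tx>0$ on $\K_n$. If Wolfe's algorithm is at $\pi_n(y)$ with $\A=C$ and adds $a$, then the iteration ends at $\pi_n(y')$ with $\A=C'$.
\end{prop}

\pf The set $\conv(C\cup\{a\})$ is a full-dimensional simplex, and $\conv(C')$ is one of its facets. So the first minor cycle moves from $\pi_n(y)$ toward $p$. Along this segment $x$ stays in $\K_n$. The function $z-\eta(y')^Tx$ is negative at $\pi_n(y)$ and positive at $p$. Hence the segment crosses $W_n(y')$, and it does so in the relative interior of $\conv(C')$. It leaves the simplex there, and only the point of $C\setminus C'$ is deleted. The second minor cycle finds $\pi_n(y')$ in the relative interior of $\conv(C')$ and stops. \qed

\section{The Exponential Separation}\label{main}

Let $\ell(x):=1+c^Tx/4$, and define
\begin{equation}\label{Sn}
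S_n:=\big\{(x,z)\ :\ 0\le x_j\le\ell(x)\ \ (j\in[n]),\quad z\ge-1,\quad z\le\eta\,e^Tx,\quad z\le\eta\,\ell(x)\big\}\ .
\end{equation}
This is a deformed cube with one creased facet. It is given by $2n+3$ inequalities whose coefficients have $O(n)$ bits, so the linear optimization and maximal step computations of Algorithm \ref{inface} are small linear programs.

\begin{thm}\label{separation}
Let $n\ge6$ and $\varepsilon_n=2^{-n-11}/n^2$.
\begin{itemize}
\item[(i)] It holds that $D^2\le12n$, $\sigma(S_n)\ge1/(3n)$ and $\Phi(S_n)\le\eta$. For every objective as in Theorem \ref{upper}, every starting point and every $\tau\in(0,1/2]$, Algorithm \ref{inface} reduces the optimality gap to at most $\tau$ times its initial value within $O\big(n^4(1+L/\mu)\log(1/\tau)\big)$ iterations.
\item[(ii)] Let $f(w)=\frac12\|w-(c,1)\|^2$ and $w_0=0$. The fully corrective method and Wolfe's algorithm produce the same iterates, and they reach the optimum after exactly $2^{n-1}+n-1$ iterations. Until then every linear optimization subproblem has a unique solution. Moreover $f(w_k)-f^*\ge\varepsilon_n$ for all $k\le2^{n-2}$.
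\item[(iii)] Let $f(w)=\frac12\|w-(e/n,1)\|^2$ and $w_0=0$. Every atomic line-search method satisfies $f(w_k)-f^*\ge\varepsilon_n$ for all $k\le2^{n-2}$.
\end{itemize}
\end{thm}

On both projection problems the initial gap is at most $1$, so by (i) Algorithm \ref{inface} brings it below $\varepsilon_n$ in $O(n^5)$ iterations. Notice also that at $k=2^{n-2}$ the lower bounds give
\begin{equation}\label{tight}
f(w_k)-f^*\ =\ \Omega\!\left(\frac{LD^2}{k\log^3k}\right)\qquad\mbox{in dimension }\ \log_2k+3\ .
\end{equation}
The accuracy in Theorem \ref{separation} is therefore within a polynomial factor in $n$ of the coarsest that the $O(LD^2/k)$ guarantee allows. We prove the three parts in turn.

\subsection{Faces of $S_n$ and proof of part (i)}\label{faces}

The polytope $S_n$ has the form \eqref{house} with $Q=\{x:0\le x_j\le\ell(x)\mbox{ for all } j\}$ and $R(x)=\eta\min\{e^Tx,\ell(x)\}$. The projective map $x\mapsto\xi=x/\ell(x)$ takes $Q$ onto the unit cube, and it takes the crease $e^Tx=\ell(x)$ to the section $e^T\xi=1$. Cutting the cube along this section creates no new vertices. Hence the roof vertices of $S_n$ are the origin and the points
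\begin{equation}\label{atoms}
a_J:=\ell_J\,(\one_J,\eta)\ ,\qquad \ell_J:=\frac1{1-c(J)/4}\in\left(1,\tfrac43\right)\ ,\qquad\emptyset\ne J\subseteq[n]\ .
\end{equation}
In particular $D^2\le(5/2)^2(4/3)^2n+2\le12n$.

Every cell is the zero set in $Q$ of a function
$$\varphi(x)=\sum_{j\in I_0}x_j+\sum_{j\in I_1}(\ell(x)-x_j)+s_1\big(e^Tx-\ell(x)\big)_++s_2\big(\ell(x)-e^Tx\big)_+\ ,$$
with $I_0\cap I_1=\emptyset$ and $s_1,s_2\in\{0,1\}$. This function is affine on each cell. At a vertex $x$ of $Q$ its value is $\ell(x)\ge1$ times a nonnegative integer. So $\varphi\ge1$ on every cell disjoint from its zero set. Its Lipschitz constant is at most $2\sqrt n+n|c|/4\le n$, because $|c|^2<1/3$ and $n\ge6$. Thus disjoint cells are at distance at least $1/n$, and Proposition \ref{cells} gives $\sigma(S_n)\ge1/(3n)$. The iteration bound follows from Theorem \ref{upper}.

For a single vertex of $Q$ we may take $s_1=s_2=0$, which makes $\varphi$ affine. We record the consequence for later use:
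\begin{equation}\label{vertexdist}
\mbox{each vertex of $Q$ is at Euclidean distance at least $1/n$ from the convex hull of the others.}
\end{equation}

Finally, the edge $[a_{\{1\}},a_{\{2\}}]$ contains a point $t(\one_{\{1,2\}},2\eta)$ with $0<t<1$, and the segment $[0,a_{\{1,2\}}]$ contains $t(\one_{\{1,2\}},\eta)$. Hence $\Phi(S_n)\le\eta$. \qed

\subsection{The binary counter and proof of part (ii)}

\noindent{\bf Frames.} Suppose that the sets $J_1,\ldots,J_k\subseteq[n]$ satisfy
\begin{equation}\label{tri}
\max J_j=j\quad\mbox{and}\quad y(J_j)=1\qquad\mbox{for } j\le k\ .
\end{equation}
We claim that $\{0,a_{J_1},\ldots,a_{J_k}\}$ is a $k$-frame for $y$. The points $a_{J_j}$ lie in $W_k(y)$ and are linearly independent. Write $x\in\K_k$ as $\sum_j\lambda_j\one_{J_j}$. Then $\lambda_j$ equals $x_j$ minus a sum of some of the $\lambda_i$ with $i>j$. Backward induction gives $0<\lambda_j\le x_j$. The weights $\lambda_j/\ell_{J_j}$ are therefore positive with sum less than $1$, and the origin takes the remaining weight. This proves the claim.

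\medskip
\noindent{\bf The first $n$ iterations.} We show by induction that for $k\le n$ both methods have
$$w_k=\pi_k(e_1)\ ,\qquad\A=\{0,a_{[1]},\ldots,a_{[k]}\}\ .$$
This holds for $k=0$. Suppose it holds for some $k<n$. By Proposition \ref{proj}(a), the number $q([k+1])+\eta\rho$ equals $q_{k+1}$ if $k\ge1$, and it equals $q_1+\eta$ if $k=0$. By Proposition \ref{proj}(b) it lies in $[2^{-n-1},1]$. So the score $s$ of $a_{[k+1]}$ lies in $[2^{-n-1},4/3]$. For nonempty $J$, the score of $a_J$ minus $s$ equals
$$\ell_J\Big(\eta\rho-s+\sum_{j\in J}\big(q_j+sc_j/4\big)\Big)\ .$$
The summand $q_j+sc_j/4$ is positive for $j\le k+1$. Indeed $q_j\ge0$ for these $j$, except when $j=1\le k$, and in that case the summand is at least $-2\eta+2^{-n-4}>0$. For $j>k+1$ the summand is at most $-c_j/2+c_j/3<0$. The outer parenthesis vanishes at $J=[k+1]$, so it is negative for every other $J$. The origin has score $0<s$.

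Thus $a_{[k+1]}$ is the unique solution of the subproblem. After it is added, $\A$ is a $(k+1)$-frame for $e_1$ by \eqref{tri}. Both methods move to $\pi_{k+1}(e_1)$, and no vertex is deleted.

\medskip
\noindent{\bf Counting.} For $0\le t<2^{n-1}$, let $y^t\in\{0,1\}^n$ have first coordinate $1$, followed by the $n-1$ binary digits of $t$ with the most significant digit first. So $y^0=e_1$ and the last vector is $e$. Let $Z(y):=\{j:y_j=0\}$. We show by induction on $t$ that after $n+t$ iterations, with $y=y^t$, the following hold:
\begin{itemize}
\item[(a)] Both methods are at $\pi_n(y)$.
\item[(b)] The vertices returned so far are $a_{[1]},\ldots,a_{[n]}$ and $a_{Z(y^u)}$ for $u<t$.
\item[(c)] Wolfe's algorithm holds $\{0,a_{J_1},\ldots,a_{J_n}\}$, where \eqref{tri} is satisfied, and $J_j=\{j\}\cup(Z(y)\cap[j])$ whenever $y_j=1$.
\end{itemize}
For $t=0$ these hold with $J_j=[j]$. Suppose they hold for $y\ne e$. By Proposition \ref{proj}(a), the score of $a_J$ is
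\begin{equation}\label{score}
\ell_J\,\eta\rho\,\big(1-y(J)\big)\ .
\end{equation}
It is positive exactly when $J\subseteq Z(y)$. Since $\ell_J$ increases strictly with $J$, the subproblem has the unique solution $a_{Z(y)}$. This gives (b) for $t+1$.

Let $i:=\max Z(y)$, so that $y':=y^{t+1}=y+e_i-\sum_{j>i}e_j$. Replace $J_i$ by $Z(y)$ and keep the other sets. We check the conditions in (c) for $y'$. For $j<i$ nothing relevant has changed. For $j=i$ we have $y'_i=1$ and $Z(y)=\{i\}\cup(Z(y')\cap[i])$. For $j>i$ we had $y_j=1$, so $J_j=\{j\}\cup Z(y)$; now $y'_j=0$ and $y'(J_j)=y'_i=1$. The new sets therefore give an $n$-frame for $y'$.

On $\K_n$ we have $(y'-y)^Tx=x_i-\sum_{j>i}x_j>0$. The entering vertex has positive score, so it is not in $W_n(y)$. Proposition \ref{pivot} now gives (a) and (c) for Wolfe's algorithm.

For the fully corrective method, $\conv(\A)$ contains the new frame and hence $\pi_n(y')$. Every stored vertex $a_J$ satisfies $y'(J)\ge1$. For $J=[j]$ this is because $y'_1=1$. For $J=Z(y^u)$ with $u\le t$, the first coordinate at which $y^u$ and $y'$ differ is $0$ in $y^u$ and $1$ in $y'$. By \eqref{score} with $y'$ in place of $y$, all stored vertices have nonpositive score at $\pi_n(y')$, and $\pi_n(y')$ itself has score zero. So it is the minimizer of $f(\cdot)$ over $\conv(\A)$. This completes the induction.

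\medskip
\noindent{\bf The optimality gap.} By \eqref{score}, $\pi_n(y^t)$ is optimal over $S_n$ exactly when $y^t=e$. This happens after $n+2^{n-1}-1$ iterations. For $t<2^{n-2}$ we have $y^t_2=0$, so the gap is at least $\varepsilon_n$ by Proposition \ref{value}. The first $n$ iterates have gaps at least as large as that of $w_n$, since the objective never increases. \qed

\subsection{Line-search methods and proof of part (iii)}

Write $w_k=(x^k,z_k)$. The last coordinate of the negative gradient is positive throughout $S_n$. So $\A$ contains only roof vertices, whose heights lie in $[0,4\eta/3]$. Since $(e/n,\eta)\in S_n$, we have
$$\tfrac12-\tfrac43\eta\ \le\ f^*\ \le\ \tfrac12(1-\eta)^2\ .$$
At the origin the negative gradient is $(B^TBe/n,1)$, and $B^TBe=(\frac34,\frac14,\ldots,\frac14,\frac12)$ is positive. The first vertex returned is therefore $a_{[n]}$, and $w_1=t(e,\eta)$ for some $t\in[0,4/3]$. Comparison with $t=1/n$ gives $f(w_1)\le1/2$. Hence $(t-1/n)^2|Be|^2\le2\eta t\le3\eta$. As $|Be|\ge1$ and $n\ge6$, it follows that $t\le1/4$, so $z_1\le\eta/4$.

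The second condition in \eqref{ls} gives $f(w_k)-f(w_{k+1})\ge\frac12\|w_{k+1}-w_k\|^2$. Therefore
\begin{equation}\label{energy}
\sum_{k\ge1}\|w_{k+1}-w_k\|^2\ \le\ 2\big(f(w_1)-f^*\big)\ \le\ 3\eta\ .
\end{equation}
By the first condition in \eqref{ls}, each nonzero step is parallel to $a-u'$, where $a$ is a roof vertex and $u'$ is a convex combination of the other roof vertices. By \eqref{vertexdist}, $\|a-u'\|\ge1/(3n)$. The heights of $a$ and $u'$ differ by at most $4\eta/3$. So $|z_{k+1}-z_k|\le4n\eta\|w_{k+1}-w_k\|$. For $k\le2^{n-2}$, the Cauchy-Schwarz inequality and \eqref{energy} give
$$z_k\ \le\ \frac\eta4+4n\eta\sqrt{3\eta k}\ \le\ \frac\eta4+\frac{\sqrt3}8\,\eta\ \le\ \frac\eta2\ .$$
Consequently $f(w_k)-f^*\ge\frac12(1-\eta/2)^2-\frac12(1-\eta)^2\ge\varepsilon_n$. This completes the proof of Theorem \ref{separation}. \qed

\section{A Separation with Few Vertices}\label{few}

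The fully corrective method never needs more iterations than there are vertices, so its lower bound requires exponentially many of them. Wolfe's algorithm discards vertices, and for it a linear number is enough. The counter is now a Klee-Minty system \cite{km}. Let
$$v_1:=e_1\ ,\qquad v_{2j-2}:=e_j-e_{j-1}\ ,\qquad v_{2j-1}:=e_j+e_{j-1}\qquad(2\le j\le n)\ .$$
For $1\le i\le2n-1$ let $\theta_i:=48n/(24n-i)$. These numbers lie in $(2,24/11)$ and satisfy $\theta_{i+1}/\theta_i>1+1/(24n)$. Define
$$b_0:=0\ ,\qquad b_1:=\theta_1(v_1,\eta)\ ,\qquad b_i:=\theta_i(v_i,0)\quad(2\le i\le2n-1)\ .$$
Let $T_n$ be the convex hull of these $2n$ points and their vertical projections onto the plane $z=-1$. It has the form \eqref{house}. The origin is a vertex, because the functional $\sum_j2^jx_j$ is positive on every $v_i$.

\begin{thm}\label{explicit}
Let $n\ge6$. The polytope $T_n$ has at most $4n$ vertices, $D=O(1)$, and $\sigma(T_n)=\Omega(n^{-7/2})$. For $f(w)=\frac12\|w-(c,1)\|^2$ and $w_0=0$, Algorithm \ref{inface} brings the optimality gap below $\varepsilon_n$ in $O(n^9)$ iterations. Wolfe's algorithm encounters no ties before reaching the optimum, and satisfies $f(w_k)-f^*\ge\varepsilon_n$ for all $k\le2^{n-3}$.
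\end{thm}

\pf The bound on $D$ is immediate, and the bound on $\sigma(T_n)$ is proved in Appendix \ref{app}. The claim about Algorithm \ref{inface} then follows from Theorem \ref{upper}.

Say that $b_i$ has \emph{level} $j$ if the last nonzero coordinate of $v_i$ is the $j^{\mathrm{th}}$. Let $y\in\{-1,1\}^n$ with $y_1=1$. At each level exactly one of the $b_i$ lies in $W_n(y)$. Let $C_k(y)$ consist of the origin and these points of levels $1,\ldots,k$. If $x\in\K_k$ is expanded in the corresponding vectors $v_i$, its coefficients satisfy $\lambda_j=x_j\pm\lambda_{j+1}$, with $\lambda_{k+1}=0$. Backward induction gives $0<\lambda_j\le\sum_{i\ge j}x_i\le2x_j$. Since all $\theta_i>2$, the set $C_k(y)$ is a $k$-frame for $y$.

Let $\bar y:=(1,-1,1,-1,\ldots)$, so that $C_k(\bar y)=\{0,b_1,b_3,\ldots,b_{2k-1}\}$. Suppose the algorithm is at $\pi_k(\bar y)$ with $\A=C_k(\bar y)$ and $k<n$. Put $\gamma:=\beta_{k+1}c_{k+1}\ge2^{-n}$. By Proposition \ref{proj}, the score of $b_i$ divided by $\theta_i$ is:
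\begin{itemize}
\item at most $4\eta$ at levels up to $k$;
\item within $8\eta$ of $\gamma$ at level $k+1$;
\item at most $5\gamma/6+6\eta$ at level $k+2$, and at most $\gamma/6$ at higher levels.
\end{itemize}
Now $8\eta\le\gamma/(192n)$. Any two of the $\theta_i$ have ratio below $12/11$, and consecutive ones have ratio above $1+1/(24n)$. It follows that $b_{2k+1}$ has the unique largest score. By induction, after $n$ iterations the algorithm is at $\pi_n(\bar y)$ with $\A=C_n(\bar y)$.

Next suppose the algorithm is at $\pi_n(y)$ with $\A=C_n(y)$. At each level $j\ge2$, the point $b_i$ outside the frame has score $-2\theta_i\eta\rho y_j$. So the iterate is optimal if $y=e$. Otherwise the unique entering point has level $j:=\max\{l:y_l=-1\}$, because the $\theta_i$ are increasing. Let $y':=y+2e_j-2\sum_{l>j}e_l$. This reverses the signs of the coordinates $j,\ldots,n$, so $C_n(y')$ differs from $C_n(y)$ only at level $j$. By Proposition \ref{pivot} the algorithm moves to $\pi_n(y')$ with $\A=C_n(y')$.

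Reading $-1$ as the digit $0$, the vector $(y_2,\ldots,y_n)$ therefore counts upward in binary. It starts with $y_2=-1$, so it passes through all $2^{n-3}$ states with $y_2=1$ and $y_3=-1$. Each of these has $(e-y)^Tc\ge1/4$. Proposition \ref{value} and the monotonicity of Wolfe's algorithm finish the proof. \qed

\medskip
\noindent{\bf Summary Conclusions.} On polytopes, the difference between the in-face and atomic representations identified in \cite{fgm} can decide whether a Frank-Wolfe method takes polynomially or exponentially many iterations. Exact re-optimization over all stored atoms does not close this gap. The in-face guarantee depends on the distance between disjoint faces, which remains large when a roof is flattened. Two limits of these results should be noted. The lower bounds concern the methods of Section \ref{atomic}, and not every algorithm that uses a linear optimization oracle. Also, the nuclear norm ball has disjoint faces arbitrarily close to one another, so Theorem \ref{upper} gives no linear rate for matrix completion.

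{\small
\begin{thebibliography}{99}
\bibitem{bz} M.~A. Bashiri and X.~Zhang. Decomposition-invariant conditional gradient for general polytopes with line search. \emph{NIPS}, 2017.
\bibitem{bs} A.~Beck and S.~Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. \emph{Mathematical Programming} 164, 2017.
\bibitem{cddr} M.~Conforti, M.~De Santis, M.~Di Summa, and F.~Rinaldi. Scanning integer points with lex-inequalities: a finite cutting plane algorithm for integer programming with linear objective. \emph{4OR} 19, 2021.
\bibitem{dhr} J.~A. De Loera, J.~Haddock, and L.~Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. \emph{SIAM Journal on Computing} 49, 2020.
\bibitem{fgm} R.~M. Freund, P.~Grigas, and R.~Mazumder. An extended Frank-Wolfe method with ``in-face'' directions, and its application to low-rank matrix completion. \emph{SIAM Journal on Optimization} 27, 2017. arXiv:1511.02204.
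\bibitem{garber} D.~Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243, 2026.
\bibitem{gmeshi} D.~Garber and O.~Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. \emph{NIPS}, 2016.
\bibitem{gm} J.~Gu\'elat and P.~Marcotte. Some comments on Wolfe's `away step'. \emph{Mathematical Programming} 35, 1986.
\bibitem{holloway} C.~A. Holloway. An extension of the Frank and Wolfe method of feasible directions. \emph{Mathematical Programming} 6, 1974.
\bibitem{jaggi} M.~Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem{km} V.~Klee and G.~J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, Academic Press, 1972.
\bibitem{lj} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. \emph{NIPS}, 2015.
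\bibitem{lan} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{pr} J.~Pe\~na and D.~Rodr\'iguez. Polytope conditioning and linear convergence of the Frank-Wolfe algorithm. \emph{Mathematics of Operations Research} 44, 2019.
\bibitem{rs} L.~Rademacher and C.~Shu. The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes. \emph{Mathematical Statistics and Learning} 5, 2022.
\bibitem{rz} F.~Rinaldi and D.~Zeffiro. Avoiding bad steps in Frank Wolfe variants. arXiv:2012.12737, 2020.
\bibitem{t4} The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026.
\bibitem{wpp} E.~Wirth, J.~Pe\~na, and S.~Pokutta. Fast convergence of Frank-Wolfe algorithms on polytopes. arXiv:2406.18789, 2024.
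\bibitem{wolfe70} P.~Wolfe. Convergence theory in nonlinear programming. In \emph{Integer and Nonlinear Programming}, North-Holland, 1970.
\bibitem{wolfe76} P.~Wolfe. Finding the nearest point in a polytope. \emph{Mathematical Programming} 11, 1976.
\end{thebibliography}
}

\appendix
\section{Appendix - The Face Separation of $T_n$}\label{app}

Let $u_0:=0$ and $u_i:=\theta_iv_i$, and let $Q$ be their convex hull. Write $\theta_i=M/m_i$ with $M:=48n$ and $m_i:=24n-i$. We first show that every $n$-simplex with vertices among the $u_i$ has all altitudes at least $1/(48n^{5/2})$. Consider the hyperplane spanned by one of its facets.

\medskip
\noindent{\bf Case 1: the hyperplane contains the origin.} Its normal $y$ spans the solution space of a system of equations of the forms $y_1=0$ and $y_j=\pm y_{j-1}$. The vector of signs of $y$ solves the same system, so we may take $y\in\{0,\pm1\}^n$. Each $y^Tu_i$ is then zero or at least $2$ in absolute value, while $|y|\le\sqrt n$.

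\medskip
\noindent{\bf Case 2: the hyperplane misses the origin.} Write it as $y^Tx=M$. Then $y$ is the unique solution of $n$ equations $y^Tv_i=m_i$. Link the indices $j-1$ and $j$ when some equation involves both. By uniqueness, each connected component contains either the equation for $y_1$ or both equations for some pair $y_{j-1},y_j$. This fixes one coordinate of the component at a multiple of $1/2$ of absolute value at most $M$. The others follow by successive sign changes and additions of integers of absolute value at most $M$. Hence $2y$ is integral and $|y|\le n^{3/2}M$. For $i\ge1$ the number $y^Tu_i-M=\theta_i(y^Tv_i-m_i)$ is zero or at least $1$ in absolute value, and $y^Tu_0-M=-M$.

\medskip
The bound on altitudes follows in both cases. Now refine the subdivision of $Q$ into cells to a triangulation without new vertices, for instance by pulling the vertices in any order. Given a cell, let $\varphi$ be the continuous function that is affine on each simplex, equals $0$ at the vertices of that cell, and equals $1$ at all other vertices. Then $\varphi=0$ on the cell and $\varphi=1$ on every cell disjoint from it. On each simplex $\varphi$ is a sum of at most $n+1$ barycentric coordinates, and the gradient of each has norm equal to the reciprocal of an altitude. So $\varphi$ is $96n^{7/2}$-Lipschitz on $Q$. Proposition \ref{cells} gives $\sigma(T_n)\ge1/(288n^{7/2})$. \qed

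\end{document}
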